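# Runge-Kutta schemes without stability for optimal control problems with evolution equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Runge-Kutta scheme with positive weights need not be stable to give a convergent discretization of an unconstrained optimal control problem with quadratic cost.

Let the control operator be surjective and let the state be tracked over the whole time interval. Then consistency alone implies convergence, for every generator of a $C_0$-semigroup on a Hilbert space and every initial value in its domain. For a class of nonlinear equations the optimal value converges with the full order known for ordinary differential equations, provided the solution is regular and the Hamiltonian is uniformly convex in the state. For self-adjoint parabolic problems with terminal observation, the identity as control operator, smooth data and uniform steps, the state and the adjoint state have this order as well. Explicit schemes are included, and no CFL condition occurs.

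We then control the heat equation in a subdomain, using $N$ time steps, the eigenfunctions of frequency at most $K$, and a truncated initial value. An explicit scheme converges for all data if and only if $K=o(N\log N)$, although it is stable only for $K=O(\sqrt N)$.

## 1 Introduction

This paper asks whether the time stepping scheme in an optimal control problem has to be stable. For linear initial value problems the Lax–Richtmyer theorem leaves no choice, and the requirement is usually carried over to optimal control. We show that it can often be dropped, and we determine what replaces it when the control acts in only part of the domain.

We consider the problem

$$
\begin{aligned}
\min\ J(y,u)&=\frac12\|y(T)-y_D\|^2+\int_0^T\Big(\frac\mu2\|y-y_d\|^2+\frac\nu2\|u\|^2\Big)\,dt,\\
y_t&=F(t,y)+Bu,\qquad y(0)=v.
\end{aligned}\tag{1}
$$

The state $y$ and the control $u$ take values in real Hilbert spaces $H$ and $\mathcal U$, the operator $B:\mathcal U\to H$ is bounded, and $\nu>0$. The map $F$ contains the spatial differential operators.

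For ordinary differential equations, Hager [9] and Bonnans and Laurent-Varin [2] found the additional order conditions that Runge-Kutta schemes need in optimal control, see also [17]. Flaig [7] verified them up to order six for the Gauss, Radau and Lobatto schemes. He applied these schemes to (1) with $\mu=0$, $F=-Ay$, a self-adjoint $A$ and a regular $B$, and he concentrated on $A$-stable schemes because the equation is parabolic. The order conditions do not by themselves give an error constant that is independent of $A$.

Other work on stiff control problems also starts from a stable scheme. Meidner and Vexler [16] use discontinuous Galerkin methods, and Almuslimani and Vilmart [1] construct explicit schemes with long stability intervals. Lang and Schmitt [11] use implicit Peer methods and report order reduction for one-step schemes. Controllability of stable time discretizations is studied in [3]. For initial value problems, unstable schemes can converge when the data are analytic [6]. We need at most finitely many derivatives.

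Our results concern schemes with positive weights.

1. Let $B$ be surjective, $\mu>0$ and $F=-Ay$, where $-A$ generates a $C_0$-semigroup and $v\in D(A)$. Then every consistent scheme converges (Theorem 3.3).
2. Let $B$ be surjective and let $F$ be nonlinear, with a quadratic remainder in a weak sense. If the solution is smooth in time and the Hamiltonian is uniformly convex in the state, the optimal value has the full order of [2, 9]. Additional spatial regularity gives this order for the terminal state (Theorem 3.4).
3. For the problem of [7] with $B=I$, smooth data and uniform steps, the state and the adjoint state have the full order at all grid points, uniformly in $A$. In place of stability we only need solvable stage equations (Theorem 3.6).
4. For the heat equation with control in a subdomain we use a spectral discretization of resolution $h$ and a truncated initial value. For explicit schemes the parabolic restriction $\tau\lesssim h^2$ is replaced by the necessary and sufficient condition $\tau=o(h|\log h|)$. Many unstable implicit schemes need no restriction (Theorem 4.1).

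The first two results rest on a bracketing of the discrete optimal value. It is related to the duality arguments of the Ritz–Trefftz method [8] and to Mangasarian's sufficiency theorem [15]. For the last result we run the frequency iteration of Lebeau and Robbiano [12] backwards in time. The growth of the unstable modes takes the role that dissipation has in their argument.

Section 2 introduces the discretization. Section 3 treats surjective control operators and Section 4 treats control in a subdomain. Examples follow in Section 5, and the longest proof is given in the appendix.

## 2 Time discretizations

### 2.1 The discrete optimal control problem

Throughout, the $s$-stage scheme $(a_{ij},b_i)$ satisfies

$$b_i>0,\qquad \sum_i b_i=1,$$

and $c_i=\sum_j a_{ij}$. For a mesh $0=t_0<\dots<t_N=T$ we put $\tau_n=t_{n+1}-t_n$, $\tau=\max\tau_n$ and $t_{n,i}=t_n+c_i\tau_n$. If some $c_i$ lies outside $[0,1]$, functions of $t$ are extended beyond $[0,T]$ with the same smoothness, and the hypotheses of Theorem 3.4 are required on a slightly larger interval.

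For stage quantities we use the inner product

$$\langle V,W\rangle_\tau=\sum_{n}\tau_n\sum_i b_i\langle V_{n,i},W_{n,i}\rangle$$

and its norm $\|\cdot\|_\tau$. In this norm, functions of $t$ are evaluated at the points $t_{n,i}$.

Slopes $\dot Y_{n,i}$ generate stage values and grid values by

$$
Y_{n,i}=y_n+\tau_n\sum_j a_{ij}\dot Y_{n,j},\qquad y_{n+1}=y_n+\tau_n\sum_i b_i\dot Y_{n,i},\qquad y_0=v. \tag{2}
$$

A pair $(Y,U)$ is *admissible* if (2) holds with $\dot Y_{n,i}=F(t_{n,i},Y_{n,i})+BU_{n,i}$. The discrete cost is

$$J_\tau(Y,U)=\frac12\|y_N-y_D\|^2+\frac\mu2\|Y-y_d\|_\tau^2+\frac\nu2\|U\|_\tau^2,$$

and $J_\tau^*$ denotes its infimum over all admissible pairs.

Let $G(t,y)$ be the adjoint of the linearization of $F$. The optimality system of (1) is

$$
\begin{aligned}
\bar y_t&=F(t,\bar y)-\nu^{-1}BB^*\bar p,&\bar y(0)&=v,\\
\bar p_t&=-G(t,\bar y)\bar p-\mu(\bar y-y_d),&\bar p(T)&=\bar y(T)-y_D,
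\end{aligned}\tag{3}
$$

with $\bar u=-\nu^{-1}B^*\bar p$. Discretization and optimization commute [9] if the adjoint state is discretized by

$$
P_{n,i}=p_n+\tau_n\sum_j\hat a_{ij}\dot P_{n,j},\qquad p_{n+1}=p_n+\tau_n\sum_i b_i\dot P_{n,i},\qquad \hat a_{ij}=b_j-\frac{b_j}{b_i}a_{ji}. \tag{4}
$$

We have $b_i\hat a_{ij}+b_ja_{ji}=b_ib_j$. Expanding $\langle p_{n+1},y_{n+1}\rangle$ and summing over $n$ therefore gives, for arbitrary slopes and initial values,

$$
\langle p_N,y_N\rangle-\langle p_0,y_0\rangle=\langle P,\dot Y\rangle_\tau+\langle\dot P,Y\rangle_\tau. \tag{5}
$$

The scheme has *order $r$ for optimal control* if the partitioned scheme (2), (4) has order $r$. These are the conditions of [2, 9].

**Lemma 2.1.** *Let the scheme have order $r$ for optimal control. For $m\ge1$ put $\delta_i^m=\sum_j a_{ij}c_j^{m-1}-c_i^m/m$, and define $\hat\delta_i^m$ in the same way with $\hat a_{ij}$. Then*

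$$\sum_i b_ic_i^l\delta_i^m=0\quad\text{for } l+m<r,\qquad\qquad \delta_i^m=\hat\delta_i^m=0\quad\text{for }2m<r.$$

*Proof.* The order conditions for trees with $l+m+1$ vertices give the value $1/(m(l+m+1))$ to both $\sum b_ic_i^la_{ij}c_j^{m-1}$ and $\sum b_ic_i^{l+m}/m$. This proves the first claim.

For the second we use the sum of squares argument of [10, Section IV.13]. The conditions for trees with $2m+1$ vertices give

$$\sum_i b_i(\delta_i^m)^2=\frac{1-2+1}{m^2(2m+1)}=0,$$

and the weights are positive. The corresponding bicoloured trees give the same result for $\hat\delta_i^m$. ∎

### 2.2 Linear equations

Assume that the matrix $a=(a_{ij})$ has no negative eigenvalue, as is true for all explicit schemes. For $y_t+\lambda y=u$ with $\lambda\ge0$, one step of size $\tau$ reads

$$
y_{n+1}=R(z)y_n+\tau\sum_i\psi_i(z)U_{n,i},\qquad z=\tau\lambda. \tag{6}
$$

Here $\psi(z)^T=b^T(I+za)^{-1}$ and $R(z)=1-z\sum_i\psi_i(z)$. In particular $\psi_i(0)=b_i$ and $R(z)=1-z+O(z^2)$. Moreover,

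$$
\sum_i\psi_i(z)(1+zc_i)=1,\qquad R(z)=\sum_i\psi_i(z)(1+zc_i-z). \tag{7}
$$

We fix $z_0>0$ such that $|R(z)|\le e^{-z/2}$ on $[0,z_0]$. Stability for parabolic equations would mean $|R(z)|\le1$ for all $z\ge0$. We do not assume this.

## 3 Convergence for distributed controls

### 3.1 Problems with a tracking term

**Assumption 3.1.** The operator $B$ is surjective, with a bounded right inverse $B^\dagger$. There are Banach spaces $D$ and $D_*$, continuously embedded in $H$, such that

$$F:[0,T]\times D\to H,\qquad G:[0,T]\times D\to\mathcal L(D_*,H)$$

are continuous, and Lipschitz in $y$ on bounded subsets of $D$, uniformly in $t$. The remainder

$$Q(t,y,Y;q)=\langle q,F(t,Y)-F(t,y)\rangle-\langle G(t,y)q,Y-y\rangle$$

satisfies $2|Q|\le\kappa\|q\|_{D_*}\|Y-y\|^2$ for all $y,Y\in D$ and $q\in D_*$.

Admissible stage values are taken in $D$. For $F=-Ay$ we use $D=D(A)$ and $D_*=D(A^*)$ with the graph norms. Then $G=-A^*$, $\kappa=0$, and the Lipschitz constants are at most one.

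The next lemma takes the place of a stability estimate for the scheme.

**Lemma 3.2.** *Let Assumption 3.1 hold. Let $(\tilde Y,\tilde P)$, with values in $D\times D_*$, be generated by (2) and (4) from arbitrary slopes in $H$, and put $\tilde U=-\nu^{-1}B^*\tilde P$. Suppose that for some $\mu_1>0$, all $n,i$ and all $Y\in D$,*

$$
\mu\|Y-\tilde Y_{n,i}\|^2+2Q(t_{n,i},\tilde Y_{n,i},Y;\tilde P_{n,i})\ge\mu_1\|Y-\tilde Y_{n,i}\|^2. \tag{8}
$$

*Define the residuals*

$$\rho=\dot{\tilde Y}-F(\tilde Y)-B\tilde U,\qquad \sigma=\dot{\tilde P}+G(\tilde Y)\tilde P+\mu(\tilde Y-y_d),\qquad \zeta=\tilde p_N-\tilde y_N+y_D,$$

*and put $\varepsilon^2=\|\rho\|_\tau^2+\|\sigma\|_\tau^2+\|\zeta\|^2$ and $L=J_\tau(\tilde Y,\tilde U)-\langle\tilde P,\rho\rangle_\tau$. Then $|J_\tau^*-L|\le C\varepsilon^2$, and every admissible pair satisfies*

$$\|y_N-\tilde y_N\|^2+\|Y-\tilde Y\|_\tau^2+\|U-\tilde U\|_\tau^2\le C\big(\varepsilon^2+J_\tau(Y,U)-J_\tau^*\big).$$

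*The constant depends only on $\mu_1$, $\nu$ and $\|B^\dagger\|$.*

*Proof.* Put $W=Y-\tilde Y$ and $w=y_N-\tilde y_N$. The difference $W$ has initial value zero, so (5) gives

$$\langle\tilde p_N,w\rangle=\langle\tilde P,F(Y)-F(\tilde Y)+B(U-\tilde U)-\rho\rangle_\tau+\langle\dot{\tilde P},W\rangle_\tau.$$

We expand $J_\tau$ around $(\tilde Y,\tilde U)$, insert this identity and use $B^*\tilde P=-\nu\tilde U$. The result is

$$
\begin{aligned}
J_\tau(Y,U)-L={}&\frac12\|w\|^2-\langle\zeta,w\rangle+\frac\nu2\|U-\tilde U\|_\tau^2+\langle\sigma,W\rangle_\tau\\
&+\frac\mu2\|W\|_\tau^2+\sum_{n,i}\tau_nb_i\,Q(t_{n,i},\tilde Y_{n,i},Y_{n,i};\tilde P_{n,i}).
\end{aligned}\tag{9}
$$

By (8) and Young's inequality,

$$J_\tau(Y,U)-L\ge\frac14\|w\|^2+\frac{\mu_1}4\|W\|_\tau^2+\frac\nu2\|U-\tilde U\|_\tau^2-\|\zeta\|^2-\frac1{\mu_1}\|\sigma\|_\tau^2.$$

On the other hand, the pair $(\tilde Y,\tilde U+B^\dagger\rho)$ is admissible. For this pair (9) yields $J_\tau^*\le L+\frac\nu2\|B^\dagger\rho\|_\tau^2$. The two inequalities imply both claims. ∎

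For a function $x=(y,p)\in C^1([0,T];D\times D_*)$ with $y(0)=v$, we start (2) and (4) at $x(0)$ and use the slopes

$$
x_t(t_{n,i})+\alpha_n,\qquad \alpha_n=\frac{x(t_{n+1})-x(t_n)}{\tau_n}-\sum_i b_ix_t(t_{n,i}). \tag{10}
$$

Then $(\tilde y_n,\tilde p_n)=x(t_n)$ for all $n$.

**Theorem 3.3.** *Let $F=-Ay$, where $-A$ generates a $C_0$-semigroup on $H$. Let $B$ be surjective, $\mu>0$, $v\in D(A)$, $y_D\in H$ and $y_d\in C([0,T];H)$. If $\tau\to0$ and the admissible pairs $(Y,U)$ satisfy $J_\tau(Y,U)-J_\tau^*\to0$, then*

$$\|y_N-\bar y(T)\|+\|Y-\bar y\|_\tau+\|U-\bar u\|_\tau\to0.$$

*Proof.* The optimal state and adjoint state are continuous mild solutions of (3). For large $k$ put $S_k=k^2(k+A)^{-2}$ and

$$y^k=S_k\bar y+v-S_kv,\qquad p^k=S_k^*\bar p.$$

This pair lies in $C^1([0,T];D(A)\times D(A^*))$. It satisfies $y^k(0)=v$ and

$$y^k_t+Ay^k=S_kB\bar u+(I-S_k)Av,\qquad p^k_t-A^*p^k=-\mu S_k^*(\bar y-y_d).$$

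Both $S_k$ and $S_k^*$ tend strongly to the identity. Hence $(y^k,p^k)\to(\bar y,\bar p)$ uniformly, and the residuals of $(y^k,p^k)$ in (3) tend uniformly to zero.

For fixed $k$ we apply (10). As $\tau\to0$, both $\alpha_n$ and the differences between the stage values and $(y^k,p^k)(t_{n,i})$ tend to zero in $D\times D_*$, uniformly in $n$. Therefore $\limsup_{\tau\to0}\varepsilon$ tends to zero as $k\to\infty$. Condition (8) holds with $\mu_1=\mu$, and Lemma 3.2 gives the result. ∎

We now turn to rates and to nonlinear equations.

**Theorem 3.4.** *Let Assumption 3.1 hold, let the scheme have order $r$ for optimal control, and let $y_d\in C^r([0,T];H)$. Suppose that (3) has a solution $\bar x=(\bar y,\bar p)\in C^{r+1}([0,T];D\times D_*)$ such that, for some $\mu_0>0$,*

$$
\mu\|Y-y\|^2+2Q(t,y,Y;\bar p(t))\ge\mu_0\|Y-y\|^2\qquad\text{for all }t\text{ and all }y,Y\in D. \tag{11}
$$

*Then there are $\tau_*>0$ and $C$ such that the following holds for $\tau\le\tau_*$ and every admissible pair with $J_\tau(Y,U)\le J_\tau^*+\tau^{2r}$.*

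*(a) We have*

$$|J_\tau^*-J(\bar y,\bar u)|\le C\tau^r,\qquad \|Y-\bar y\|_\tau+\|U-\bar u\|_\tau\le C\tau^{\lceil r/2\rceil}.$$

*(b) Suppose in addition that there are continuously embedded Banach spaces $X_{r+1}\subset\dots\subset X_0=D\times D_*$ with $\bar x\in C([0,T];X_{r+1})$. Let the right-hand side $\mathcal F$ of (3) be smooth from $[0,T]\times X_{j+1}$ to $X_j$ for each $j$, with derivatives bounded on bounded sets. Then*

$$\|y_N-\bar y(T)\|+\max_n\|y_n-\bar y(t_n)\|_{(D_*)'}\le C\tau^r.$$

*For an explicit scheme we also have*

$$\Big(\sum_n\tau_n\big(\|y_n-\bar y(t_n)\|^2+\|U_{n,s}-\bar u(t_{n+1})\|^2\big)\Big)^{1/2}\le C\tau^r.$$

*The numbers $\tau_*$ and $C$ depend only on the scheme, on $T,\mu,\nu$, and on the constants and norms in the hypotheses.*

Condition (11) says that the Hamiltonian is uniformly convex in the state, so $(\bar y,\bar u)$ is optimal by the argument of [15]. It holds if $\kappa\max_t\|\bar p(t)\|_{D_*}<\mu$, and in particular for linear equations with $\mu>0$.

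*Proof.* (a) Put $k=\lceil r/2\rceil$ and apply (10) to $\bar x$. Then $\zeta=0$ and $\alpha_n=O(\tau^r)$ in $D\times D_*$. Taylor expansion gives

$$
\Delta_{n,i}:=\tilde Y_{n,i}-\bar y(t_{n,i})=\sum_{m=1}^{r-1}\frac{\tau_n^m\,\delta_i^m}{(m-1)!}\,\bar y^{(m)}(t_n)+O(\tau^r)\quad\text{in }D. \tag{12}
$$

The analogous formula with $\hat\delta_i^m$ holds for $\tilde P-\bar p$ in $D_*$. By Lemma 2.1 both differences are $O(\tau^k)$, and hence so are $\rho$ and $\sigma$.

Since $Q$ is linear in its last argument, (11) implies (8) with $\mu_1=\mu_0/2$ for small $\tau$. Lemma 3.2 now gives the second estimate, together with $|J_\tau^*-L|\le C\tau^{2k}\le C\tau^r$.

It remains to compare $L$ with $J(\bar y,\bar u)$. The terminal terms agree. Let $f(t)$ be the integrand in (1) along $(\bar y,\bar u)$. At each stage we have, up to $O(\tau^r)$,

$$
\begin{aligned}
\frac\mu2\|\tilde Y-y_d\|^2+\frac\nu2\|\tilde U\|^2&=f+\mu\langle\bar y-y_d,\Delta\rangle+\nu\langle\bar u,\tilde U-\bar u\rangle,\\
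-\langle\tilde P,\rho\rangle&=\langle G(\bar y)\bar p,\Delta\rangle-\nu\langle\bar u,\tilde U-\bar u\rangle.
\end{aligned}
$$

By (3), the right-hand sides add up to $f-\langle\bar p_t,\Delta\rangle$. The quadrature error for $f$ is $O(\tau^r)$.

Finally, we expand $\bar p_t(t_{n,i})$ around $t_n$ and use (12) in $\sum_i b_i\langle\bar p_t(t_{n,i}),\Delta_{n,i}\rangle$. Each term of degree $l+m<r$ contains the factor $\sum_i b_ic_i^l\delta_i^m=0$. Thus $L=J(\bar y,\bar u)+O(\tau^r)$.

(b) We use more accurate slopes. On the step $n$ define

$$Z_i^0=\bar x(t_n),\qquad Z_i^{m+1}=\bar x(t_n)+\tau_n\sum_j\operatorname{diag}(a_{ij},\hat a_{ij})\,\mathcal F(t_{n,j},Z_j^m).$$

By induction, for $1\le m\le r$ the iterate $Z^m$ is a smooth function of $\tau_n$ with values in $X_{r+1-m}$, its derivatives are bounded, and $Z^m-Z^{m-1}=O(\tau_n^m)$ in that space.

Up to degree $r$, the Taylor coefficients of

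$$\bar x(t_n)+\tau_n\sum_i b_i\,\mathcal F(t_{n,i},Z_i^{r-1})$$

are those of the tree expansion of the partitioned scheme. This expansion uses only the chain rule, and all its elementary differentials are defined in $X_0$. By the order conditions, the expression equals $\bar x(t_{n+1})-\tau_n\alpha_n$ with $\alpha_n=O(\tau^r)$ in $X_0$.

We take the slopes $\mathcal F(t_{n,i},Z_i^{r-1})+\alpha_n$. The grid values are again exact, and the stage values equal $Z^{r-1}+O(\tau^r)$ in $X_0$. Hence $\varepsilon=O(\tau^r)$. Since $\tilde P-\bar p=O(\tau)$ in $D_*$, condition (8) holds as before. Lemma 3.2 gives

$$
\|y_N-\bar y(T)\|+\|Y-\tilde Y\|_\tau+\|U-\tilde U\|_\tau\le C\tau^r. \tag{13}
$$

For $q\in D_*$ we have

$$\langle q,y_n-\bar y(t_n)\rangle=\sum_{m<n}\tau_m\sum_i b_i\big\langle q,\big(F(Y)-F(\tilde Y)+B(U-\tilde U)-\rho\big)_{m,i}\big\rangle.$$

By Assumption 3.1 and (13), this is at most $C\tau^r\|q\|_{D_*}$.

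For an explicit scheme, $a_{1j}=0$ and $\hat a_{sj}=b_j$. Therefore $Y_{n,1}=y_n$, $\tilde Y_{n,1}=\bar y(t_n)$ and $\tilde U_{n,s}=\bar u(t_{n+1})$. The last claim is thus contained in (13). ∎

**Remark 3.5.** Convexity of the reduced cost cannot replace convexity of the Hamiltonian. Let $A$ be self-adjoint with eigenvalues $4,6,8,\dots$, and take $B=I$, $T=\nu=1$, $\mu=-7$ and zero data. Since $\|y\|_{L^2}\le\|u\|_{L^2}/4$, the cost is uniformly convex in $u$.

Now apply the explicit Euler scheme with $N$ equal steps. In the component with eigenvalue $2N$, the sequence $y_n=(-1)^nt_n$ is admissible with $|U_n|=1$. Its cost tends to $1-7/6<0$. By scaling, $J_\tau^*=-\infty$ for all large $N$.

### 3.2 Parabolic problems with terminal observation

The problem of [7] has $\mu=0$, so Lemma 3.2 does not apply. As in the discretization and the experiments there, we take $B=I$, with the mass operator absorbed in the inner product. The discrete problem splits into scalar problems for the eigencomponents of $A$. We denote by $y_n$ and $p_n$ the state and the adjoint state formed from their minimizers.

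**Theorem 3.6.** *Let $\mu=0$, $B=I$ and $F=-Ay$, where $A\ge0$ is self-adjoint with an orthonormal basis of eigenvectors. Let the scheme have order $r$ for optimal control, and let $a$ have no negative eigenvalue. Then on every uniform mesh*

$$\max_n\big(\|y_n-\bar y(t_n)\|+\|p_n-\bar p(t_n)\|\big)\le C\tau^r\big(\|(I+A)^{r+1}v\|+\|(I+A)^{r+1}y_D\|\big).$$

*The constant depends only on the scheme, $T$ and $\nu$.*

*Proof.* It suffices to treat one eigenvalue $\lambda$. Put $z=\tau\lambda$ and $g=\sum_i\psi_i(z)^2/b_i$. By (6), the minimizer satisfies $\nu b_iU_{n,i}=-\psi_ip_{n+1}$ and

$$p_n=Rp_{n+1},\qquad y_{n+1}=Ry_n-\frac{\tau g}{\nu}p_{n+1},\qquad p_N=y_N-y_D.$$

With $\gamma_n=\frac{\tau g}\nu\sum_{j<n}R^{2j}$ we have $\gamma_N=\gamma_{N-n}+R^{2(N-n)}\gamma_n$, and we obtain

$$
p_n=\frac{R^{N-n}(R^Nv-y_D)}{1+\gamma_N},\qquad y_n=\frac{R^n(1+\gamma_{N-n})\,v+R^{N-n}\gamma_n\,y_D}{1+\gamma_N}. \tag{14}
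$$

The exact solution is given by the same formulas, with $e^{-z}$ in place of $R$ and $g_0=(1-e^{-2z})/(2z)$ in place of $g$. We compare the coefficients of $v$ and $y_D$.

*Case $z\le z_0$.* The order conditions, applied to $y_t=-y-p/\nu$, $p_t=p$, give $R=e^{-z}+O(z^{r+1})$ and $g=g_0+O(z^r)$. Hence

$$|R^n-e^{-nz}|\le Cnz^{r+1}e^{-(n-1)z/2}\le Cz^r\qquad\text{for all }n.$$

The numbers $\gamma_n$ are bounded and have errors $O(z^r)$. So all coefficients have errors $O(z^r)$.

*Case $z>z_0$.* The exact coefficients have modulus at most one. The same holds for the discrete coefficients if $|R|\le1$.

Let $|R|>1$. By (7) we have $g>0$, and the Cauchy–Schwarz inequality gives

$$
R^2\le g\sum_i b_i(1+zc_i-z)^2\le Cz^2g. \tag{15}
$$

Thus $\theta=\nu(R^2-1)/(\tau g)$ satisfies $0<\theta\le Cz\lambda$. Moreover, $R^{2N}=1+\theta\gamma_N$ and $|R|^n\gamma_{N-n}\le\gamma_N$. It follows that all coefficients in (14) have modulus at most $2+\theta$, and $2+\theta\le Cz^r(1+\lambda)$.

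In both cases the error is at most $C\tau^r(1+\lambda)^{r+1}(|v|+|y_D|)$. Summing the squares over the eigenvalues finishes the proof. ∎

Inequality (15) explains the result. Whenever the scheme amplifies a mode strongly, it also makes that mode strongly sensitive to the control.

## 4 Convergence for controls in a subdomain

Let $\Omega\subset\mathbb R^d$ be bounded, connected and smooth. Let $H=L^2(\Omega)$ and $A=-\Delta$, with Dirichlet or Neumann boundary conditions and eigenpairs $(\lambda_j,e_j)$. We consider (1) with $F=-Ay$, $\mu=0$ and $\mathcal U=L^2(\omega)$. Here $\omega\subset\Omega$ is open and nonempty, and $B$ is extension by zero.

We use $N$ equal time steps and the Galerkin method in the space

$$V_K=\overline{\operatorname{span}}\{e_j:\lambda_j\le K^2\},\qquad K=K_N\to\infty.$$

The discrete initial value is the projection of $v$ onto the modes with $\lambda_j\le\min(K^2,z_0/\tau)$. This truncation is part of the method. For large $N$ it has no effect if $v$ is a finite sum of eigenfunctions, as in [7]. The unstable modes are kept in the state at all later times.

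We split each time step into subintervals of lengths $b_i\tau$ and identify $U$ with the step function that takes the values $U_{n,i}$ on them. Its $L^2$ norm is $\|U\|_\tau$. The discretization is called *convergent* if, for all $v,y_D\in L^2(\Omega)$, the discrete optimal controls tend to $\bar u$ in $L^2((0,T)\times\omega)$ and the optimal values converge to $J(\bar y,\bar u)$.

**Theorem 4.1.** *In this setting, let $a$ have no negative eigenvalue.*

*(a) Let $R$ and $\psi$ be bounded on $[0,\infty)$, as is the case when $a$ is invertible. Suppose that $|R(\infty)|\ne1$, or that $|R(z)|\le1$ for large $z$. Then the discretization is convergent for every sequence $K_N\to\infty$, and also for $K_N=\infty$.*

*(b) Let $|R(\infty)|=\infty$. Then the discretization is convergent if*

$$
\frac{K_N}{N\log N}\to0. \tag{16}
$$

*(c) Let the scheme be explicit, let $\Omega\setminus\overline\omega\neq\emptyset$, and let $K_N<\infty$ violate (16). Then for $v=0$ and every $y_D$ outside a closed hyperplane of $L^2(\Omega)$, the discrete optimal controls do not converge to $\bar u$, not even weakly.*

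*Proof.* See Appendix A. ∎

For an explicit scheme, $R$ is a nonconstant polynomial. With $h=1/K$, condition (16) is equivalent to $\tau=o(h|\log h|)$. Parts (b) and (c) therefore give the following.

**Corollary 4.2.** *If $\Omega\setminus\overline\omega\ne\emptyset$, the above discretization with an explicit scheme is convergent if and only if $\tau=o(h|\log h|)$.*

In particular, $\tau\sim h$ is allowed.

## 5 Examples

**Schemes.** The explicit Euler scheme, Heun's second order scheme, Kutta's third order scheme and the classical fourth order scheme have positive weights. They keep their orders in optimal control [9]. Theorems 3.4 and 3.6 apply to them with $r=1,2,3,4$.

These theorems also apply to the Gauss, Radau and Lobatto schemes of [7]. For them, Theorem 3.6 gives a time error constant that does not depend on the spatial mesh.

The one-stage $\theta$-scheme has $|R(\infty)|=(1-\theta)/\theta$. For $0<\theta<1/2$ it is unstable, but Theorem 4.1(a) applies. Among the values $0\le\theta\le1$, only $\theta=0$ needs a step size restriction.

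**Behaviour of an unstable mode.** Let $y_D=0$ in (14), fix $n$ and a value $z$ with $|R(z)|>1$, and let $N\to\infty$. Then $y_n\to R(z)^{-n}v$. The optimization replaces the growth factor of the scheme by its reciprocal.

**Navier–Stokes and Euler equations.** On the $d$-dimensional torus, let $H$ be the space of divergence free $L^2$ fields, with orthogonal projection $\mathbb P$. Let $B=I$ and

$$F(y)=\eta\Delta y-\mathbb P\operatorname{div}(y\otimes y),\qquad\eta\ge0.$$

Take $D=D_*=H\cap H^m$ with $m>d/2+2$. Then

$$G(y)q=\eta\Delta q+\mathbb P\big((\nabla q+\nabla q^T)y\big),\qquad Q=\int\nabla q:(Y-y)\otimes(Y-y)\,dx,$$

so Assumption 3.1 holds. Condition (11) follows from the pointwise inequality $\mu I+\nabla\bar p+\nabla\bar p^T\ge\mu_0I$. A condition of this kind appears in Brenier's work [4]. If the data and the solution of (3) are smooth, Theorem 3.4(b) applies with $X_j=(H\cap H^{m+2j})^2$.

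**Quasilinear diffusion.** On the torus let $F(y)=\Delta\beta(y)+f(y)$, where $\beta$ and $f$ are smooth with bounded second derivatives. We use the corresponding scalar Sobolev spaces. Then $G(y)q=\beta'(y)\Delta q+f'(y)q$, and (11) holds if $\mu+\beta''(\xi)\Delta\bar p+f''(\xi)\bar p\ge\mu_0$ for all real $\xi$.

## 6 Conclusions and outlook

For the distributed control problems treated here, positive weights and the order conditions from ordinary differential equations give convergence without stability of the scheme. For control of the heat equation in a subdomain, a restriction remains for explicit schemes. It is of hyperbolic size up to a logarithm.

The theorems describe minimizers of the discrete problem. With an unstable scheme these have to be computed from the coupled system, as is done in [7], since a forward sweep amplifies rounding errors. Theorem 4.1 gives neither a rate nor robustness against perturbations of the state equation outside $\omega$. It is open what happens in that theorem for finite elements, and for schemes with $|R(z)|\to1$ from above.

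## Appendix A. Proof of Theorem 4.1

We write $w^j=\langle w,e_j\rangle$ and $R_j=R(\tau\lambda_j)$. An index with $\lambda_j\le K^2$ is called *stable* if $|R_j|\le1$, and *unstable* otherwise. By (6),

$$
y_n^j=R_j^ny_0^j+\tau\sum_{m<n}\sum_iR_j^{n-1-m}\psi_i(\tau\lambda_j)U_{m,i}^j. \tag{17}
$$

For unstable indices we have $y_0^j=0$. We use four facts.

**(F1)** Every fixed index is stable for large $N$. If $U\rightharpoonup u$ in $L^2$ and $t_n\to t$, then $y_n^j\to y^j(t)$, where $y$ is the exact state for $u$. Indeed, the kernel $R_j^{n-1-m}\psi_i/b_i$ in (17) converges uniformly to the exponential kernel.

**(F2)** In all cases of the theorem, $\psi$ is bounded on the set $\{z\ge0:|R(z)|\le1\}$. Hence $|y_n^j|\le|v^j|+C\|U^j\|_{L^2(0,T)}$ for stable $j$.

**(F3)** The spectral inequality [12, 13, 14] states that

$$\|w\|_{L^2(\Omega)}\le C_\omega e^{C_\omega k}\|w\|_{L^2(\omega)}\qquad\text{for all }k<\infty\text{ and }w\in V_k.$$

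By duality, every $f\in V_k$ is the projection onto $V_k$ of a function in $L^2(\omega)$ with norm at most $C_\omega e^{C_\omega k}\|f\|$.

**(F4)** Waves travel with unit speed. Therefore $\cos(t\sqrt A)$ and its average $\sin(t\sqrt A)/(t\sqrt A)$ enlarge supports by at most $t$, compare [5].

### A.1 Proof of (a) and (b)

*Step 1: reduction.* It suffices to find, for every $u$ in a dense set, discrete controls $U$ with

$$
U\to u\ \text{ in }L^2,\qquad \sum_{j\text{ unstable}}|y_N^j|^2\to0. \tag{18}
$$

Indeed, (F1) and (F2) then give $y_N\to y(T)$. Hence $\limsup J_\tau^*\le J(\bar y,\bar u)$, and the discrete optimal controls are bounded.

By (F1) and lower semicontinuity, every weak accumulation point of these controls has cost at most $J(\bar y,\bar u)$, and therefore equals $\bar u$. The optimal values thus converge. Both terms of the cost are lower semicontinuous, so each of them converges. In particular the norms of the controls converge, which gives strong convergence.

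We may assume that $u$ is supported in $[3t_*,T-t_*]\times\omega_0$, where $t_*>0$ and $\omega_0\subset\omega$ is compact. Put $\ell=\lfloor t_*/\tau\rfloor$. The averages of $u$ over the subintervals form a discrete control that tends to $u$. It vanishes on the steps $n<3\ell$ and $n\ge N-\ell$.

*Step 2: cancellation of a frequency band.* For unstable $j$ define

$$M_j(U)=\tau\sum_{n,i}R_j^{-n-1}\psi_i(\tau\lambda_j)U_{n,i}^j,$$

so that $y_N^j=R_j^NM_j(U)$. Fix a step $n'$ and a finite $k\le K$. Put

$$f=-\sum R_j^{n'+1}M_j(U)\,e_j,$$

where the sum runs over the unstable $j$ with $\lambda_j\le k^2$.

By (F3) there is a control $U'$, supported on the step $n'$, such that $U'_{n',i}$ has the projection $\tau^{-1}(1+\tau c_iA)f$ onto $V_k$. By (7),

$$M_j(U+U')=0\qquad\text{for all unstable }j\text{ with }\lambda_j\le k^2.$$

With $C_1=C_\omega+1$, the size of the correction is

$$
\|U'\|_\tau\le CNe^{C_1k}\|f\|. \tag{19}
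$$

If $U$ vanishes on the steps $n<n'+\ell$, then

$$
|f^j|\le C|R_j|^{-\ell}\,|\psi(\tau\lambda_j)|\,\|U^j\|_{L^2(0,T)}. \tag{20}
$$

Indices that have already been cancelled do not contribute to $f$. If a value of $k$ chosen below exceeds $K$, we replace it by $K$.

*Step 3: frequencies of order $\sqrt N$.* Estimate (20) gains nothing where $|R|$ is close to one, so we first filter these frequencies in space. The equation $|R(z)|=1$ has finitely many positive solutions $z_1,\dots,z_q$. Fix $Z>0$ larger than all of them, and put $k_1=\sqrt{Z/\tau}$. Define

$$\chi_N(\xi)=\prod_{l=1}^q\Big(\cos\frac{\pi\xi\sqrt\tau}{2\sqrt{z_l}}\Big)^m,\qquad m=\lfloor\epsilon/\sqrt\tau\rfloor.$$

By (F4), the operator $\chi_N(\sqrt A)$ enlarges supports by at most $\epsilon\sum_l\pi/(2\sqrt{z_l})$. We fix $\epsilon>0$ so small that functions supported in $\omega_0$ remain supported in $\omega$.

We apply this operator to the control from Step 1 and call the result $U$. Since $|\chi_N|\le1$ and $\chi_N\to1$ pointwise, we still have $U\to u$.

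If $|\tau\xi^2-z_l|\le\eta$ for some $l$, then $|\chi_N(\xi)|\le(C\eta)^m$. The numbers $m$ and $k_1$ are comparable, so we can fix $\eta>0$ such that $(C\eta)^m\le e^{-2C_1k_1}$ for large $N$. On the remaining unstable part of $[0,Z]$, compactness gives $|R|\ge1+c$ for some $c>0$.

We now apply Step 2 with $n'=2\ell$ and $k=k_1$. By (19) and (20), the correction has norm at most

$$CNe^{C_1k_1}\big(e^{-2C_1k_1}+(1+c)^{-\ell}\big).$$

This tends to zero, because $k_1\asymp\sqrt N$ and $\ell\asymp N$. We add the correction to $U$.

If $|R|<1$ on $[Z,\infty)$, no unstable index is left and (18) is proved. Otherwise the hypotheses give $|R(\infty)|>1$. After decreasing $c$, we then have $|R|\ge1+c$ and $|\psi|\le C|R|^s$ on $[Z,\infty)$.

*Step 4: frequencies up to $N^{3/4}$.* The control now vanishes on the steps $n<2\ell$. We apply Step 2 with $n'=\ell$ and $k=N^{3/4}$. The correction has norm at most

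$$CNe^{C_1N^{3/4}}(1+c)^{s-\ell}\to0.$$

After adding it, $M_j(U)$ can be nonzero only if $\tau\lambda_j>T\sqrt N$.

*Step 5: the remaining frequencies in case (b).* Since $R$ is rational and unbounded, these indices satisfy $|R_j|\ge c'\sqrt N$. We apply Step 2 with $n'=0$ and $k=K$. The correction has norm at most

$$CNe^{C_1K}(c'\sqrt N)^{s-\ell}=\exp\Big(C_1K-\frac{t_*}{2T}N\log N+O(N)\Big).$$

This tends to zero by (16). Now all $M_j(U)$ vanish, and (18) holds.

*Step 6: the remaining frequencies in case (a).* Here $w_\infty=1/R(\infty)\in(-1,1)$, and we use a filter in time. Extend $U$ by zero to $t>T$, and let $S$ be the delay by one step. Put

$$\beta(w)=\frac{w-w_\infty}{1-w_\infty w},\qquad m=\big\lceil N/\sqrt{\log N}\,\big\rceil,\qquad V=\beta(S)^mU.$$

The Fourier multiplier $\beta(e^{-\mathrm i\tau\xi})^m$ has modulus one. It tends to one pointwise, because $\beta(1)=1$ and $m\tau\to0$. Hence $V\to u$ in $L^2$.

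By Cauchy's estimate, the $n$-th Taylor coefficient of $\beta^m$ has modulus at most $C^m\varrho^{-n}$ for some $\varrho>1$. As $U$ vanishes on the steps $n\ge N-\ell$, we get

$$
\tau\sum_{n\ge N}\sum_i\|V_{n,i}\|\le C^{m+1}\varrho^{-\ell}\to0. \tag{21}
$$

Extending the sum in $M_j$ over all $n\ge0$, we have $M_j(V)=\beta(1/R_j)^mM_j(U)$. The restriction of $V$ to $(0,T)$ therefore produces the unstable coefficients

$$y_N^j=R_j^N\beta(1/R_j)^mM_j(U)-\tau\sum_{n\ge N}\sum_iR_j^{N-1-n}\psi_i(\tau\lambda_j)V_{n,i}^j.$$

The second term tends to zero in $\ell^2$ by (21), since $|R_j|>1$ and $\psi$ is bounded.

In the first term, the sequence $(M_j(U))_j$ is bounded in $\ell^2$. On its support we have $|\beta(1/R_j)|\le C/(\tau\lambda_j)\le CN^{-1/2}$. Since $R$ is bounded, this term has norm at most

$$C^N(CN^{-1/2})^m\le\exp\big(O(N)-\tfrac12N\sqrt{\log N}\big)\to0.$$

This proves (18).

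### A.2 Proof of (c)

Fix $0\ne\varphi\in C_c^\infty(\Omega\setminus\overline\omega)$. Choose $\epsilon>0$ such that the closed $\epsilon$-neighbourhood of its support lies in $\Omega\setminus\overline\omega$. We pass to a subsequence with $K\ge cN\log N$, and we suppose that the discrete optimal controls $U$ converge weakly to $\bar u$. Comparison with the zero control shows that $\|U\|_\tau$ and $\|y_N\|$ are bounded.

*Step 1: at early times the discrete state does not reach the support of $\varphi$.* Put

$$m=\lfloor\epsilon K/e\rfloor,\qquad \chi_N(\xi)=\Big(\frac{\sin(\epsilon\xi/m)}{\epsilon\xi/m}\Big)^m,\qquad \varphi_N=\chi_N(\sqrt A)\varphi.$$

By (F4), $\varphi_N\in C_c^\infty(\Omega\setminus\overline\omega)$. Since $|\chi_N|\le1$ and $\chi_N\to1$ pointwise, we have $\varphi_N\to\varphi$ in $D(A^s)$. For $\xi\ge K$,

$$|\chi_N(\xi)|\le e^{-m}(K/\xi)^m.$$

The functions $R$ and $\psi_i$ are polynomials of degree at most $s$. Thus $R(\tau A)^l\psi_i(\tau A)\varphi_N$ vanishes on $\omega$ for every $l\ge0$, and it is orthogonal to all control values. When we test (17) with $\varphi_N$, the sum over $\lambda_j\le K^2$ therefore equals minus the corresponding sum over $\lambda_j>K^2$. For $2sn\le m$ this gives

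$$|\langle y_n,\varphi_N\rangle|\le C\sup_{\xi\ge K}(C\tau\xi^2)^{sn}|\chi_N(\xi)|\le C(C\tau K^2)^{sn}e^{-m}.$$

Since $K\ge cN\log N$, we have

$$N\log(C\tau K^2)=N\log(CTN)+2N\log(K/N)\le C'K.$$

So there is a $\delta\in(0,1)$ such that, for large $N$,

$$
|\langle y_n,\varphi_N\rangle|\le Ce^{-m/2}\qquad\text{for all }n\le\delta N. \tag{22}
$$

*Step 2: passage to the limit.* The stable part of $y_n$ is bounded by (F2). For unstable $j$ we solve the recursion backwards:

$$y_n^j=R_j^{n-N}y_N^j-\tau\sum_{l=n}^{N-1}\sum_iR_j^{n-1-l}\psi_i(\tau\lambda_j)U_{l,i}^j.$$

All powers of $R_j$ here have modulus at most one, so $\|(I+A)^{-s}y_n\|\le C$. By (F1), $y_n\rightharpoonup\bar y(t)$ in the dual of $D(A^s)$ whenever $t_n\to t$. Now (22) yields

$$\langle\bar y(t),\varphi\rangle=0\qquad\text{for }0<t<\delta T.$$

*Step 3: conclusion.* The optimality system gives

$$\langle\bar y(t),\varphi\rangle=-\frac t\nu\int_0^1\!\!\int_\omega\big(e^{-(T-\vartheta t)A}\bar p(T)\big)\big(e^{-(1-\vartheta)tA}\varphi\big)\,dx\,d\vartheta.$$

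This function is holomorphic for $0<\operatorname{Re}t<T$ and continuous on $[0,T]$. Hence $\langle\bar y(T),\varphi\rangle=0$.

With the Gramian $\mathcal G=\int_0^Te^{-tA}BB^*e^{-tA}\,dt$ we have $\bar y(T)=\mathcal G(\nu+\mathcal G)^{-1}y_D$. The operator $\mathcal G$ is injective, because solutions of the heat equation are analytic in space and $\Omega$ is connected. Thus weak convergence is possible only if $y_D$ is orthogonal to the nonzero vector $\mathcal G(\nu+\mathcal G)^{-1}\varphi$. ∎
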